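# DyMM: The Sparsity Threshold of Large Batch Training with Oblivious Masks on Convex and Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sparsification becomes harder as the batch grows. We determine how much of it is possible for smooth convex losses and for a class of non-convex ones. Let $L$ bound the Hessian and let $\bar L\le L$ bound its diagonal. We propose DyMM, which all-reduces randomly masked momentum on dyadic time scales and sends a fraction $k$ of the coordinates per step on average. Take a convex loss, global batch $B$, gradient variance $\sigma^2$ and initial distance $R$. For $\epsilon\le \bar LR^2/512$, DyMM reaches expected error $\epsilon$ in

$$O\Big(\sqrt{LR^2/\epsilon}+\tfrac1k\sqrt{\bar LR^2/\epsilon}+\tfrac{\sigma^2R^2}{B\epsilon^2}\Big)$$

steps, with no logarithmic factors. We prove a matching lower bound for zero-respecting protocols with data-independent masks, on heterogeneous nodes in high dimension. In this model, sparsification costs only a constant factor exactly when

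$$k\gtrsim\sqrt{\bar L/L}\cdot\frac{B}{B+B_c},$$

where $B_c$ is the critical batch size. The same threshold holds for finding stationary points, at sufficiently small $\epsilon$, of non-convex losses whose negative curvature is at most $\bar L$.

## 1. Introduction

Data-parallel training saves communication in two ways. A larger batch reduces the number of steps, and sparsification reduces the size of each message. Xu et al. (2023) found that the two interfere. In their BERT experiments, naive sparsification reached the loss of LAMB (You et al., 2020) at density 0.1% with batch size 2K, but fell far behind at density 10% with batch size 64K. Their optimizer, SLAMB, restores accuracy at density 10%. Two of its ingredients are a shared Random-$k$ mask on the *momentum* and a periodic dense synchronization.

Their convergence theorem sets the momentum parameter to zero and places the effect of the mask in an assumed constant $\epsilon_{H,k}$. This leaves a basic question open. *How small can $k$ be, at a given batch size, before training slows down?*

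Existing accelerated bounds are pessimistic. Once the batch is large enough that gradient noise no longer limits progress, the compressed methods in Table 1 lose a polynomial factor in $1/k$. We show that this loss is avoidable.

*Table 1. Steps to error $\epsilon$ on convex losses, with $\mu=\epsilon/R^2$ and constants omitted. The last column gives the density at which the bound matches dense training when $\sigma=0$.*

| Method | Steps | Density needed |
|---|---|---|
| Dense accelerated SGD (Lan, 2012) | $\sqrt{L/\mu}+\frac{\sigma^2}{B\mu\epsilon}$ | $1$ |
| Gradient accumulation; NEOLITHIC up to logarithms (He et al., 2023) | $\frac1k\sqrt{L/\mu}+\frac{\sigma^2}{B\mu\epsilon}$ | $\Omega(1)$ |
| Acceleration with masked gradients, $\sigma=0$ (Fercoq & Richtárik, 2015) | $\sqrt{L/(k\mu)}+\frac1k\sqrt{\bar L/\mu}$ | $\Omega(1)$ |
| **DyMM, and our lower bound** | $\sqrt{L/\mu}+\frac1k\sqrt{\bar L/\mu}+\frac{\sigma^2}{B\mu\epsilon}$ | $\sqrt{\bar L/L}$ |

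The ratio $L/\bar L$ can be as large as the dimension $d$. For logistic regression on bounded, strongly correlated features it is of order $d$. DyMM then keeps the dense accelerated rate while sending $O(\sqrt d)$ coordinates per step on average.

Our contributions are:

- We develop DyMM (**Dy**adic **M**omentum **M**asking), which communicates only by all-reduce with shared masks. For smooth convex losses, its costs of acceleration, sparsity and sampling add (Theorem 4.1, Corollary 4.2). The local losses need not be similar.
- We extend the guarantee to non-convex losses with $\nabla^2f\succeq-\rho I$, where $\rho\le\bar L$, at sufficiently small target gradient norm (Theorem 4.4).
- We prove that both rates are optimal up to absolute constants in high dimension, among zero-respecting protocols with oblivious masks on heterogeneous nodes (Theorem 5.1).
- We obtain the sparsity threshold in this model (Corollary 5.2). It grows linearly with the batch size up to the critical batch size, then levels off at $\sqrt{\bar L/L}$.

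## 2. Related Work

**Large Batch Training.** Accelerated SGD (Nesterov, 1983; Lan, 2012) speeds up linearly with the batch until its deterministic term dominates. This point defines the critical batch size. Agarwal et al. (2021) related heavy compression to large batches empirically.

**Compressed Communication.** Masking accumulated momentum is due to Lin et al. (2018), and Xu et al. (2023) applied it to large batch training. DyMM takes from SLAMB the shared mask, the masked momentum and the periodic dense exchange. It has no trust ratio, and all nodes query the same point.

Huang et al. (2022) and He et al. (2023) give nearly tight rates in terms of $L$ alone, which corresponds to our case $\bar L=L$. Li et al. (2020) use independent compressors on different nodes, so the aggregated message can be dense. Yue et al. (2023) use shared Gaussian projections and report an accelerated rate for linear regression. Tyurin (2026) proves lower bounds for identically distributed nodes.

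**Accelerated Coordinate Descent.** Applying a shared mask to the current gradient gives mini-batch coordinate descent. The closest earlier rates are those of Fercoq & Richtárik (2015) and Hanzely & Richtárik (2019), which contain the term $\sqrt{L/(k\mu)}$. Omiya et al. (2026) study acceleration with more general shared sketches of the current gradient. With coordinate constants $L_a$, the serial method of Allen-Zhu et al. (2016) uses about $\sum_a\sqrt{L_a/\mu}$ coordinates.

DyMM uses that many coordinates, up to a logarithm, within Nesterov's number of steps. It relies on each node computing its full local gradient, so it is not a coordinate descent method.

**Borrowed Techniques.** The dyadic decomposition of prefix sums is the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Pulling the query point toward an earlier point appears in Katyusha (Allen-Zhu, 2017). Summing convexity inequalities over many time lags is the idea behind the multipliers of Zames & Falb (1968). Momentum on many time scales appears in Lucas et al. (2019) and Yarotsky (2025).

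Our non-convex reduction combines proximal steps (Davis & Grimmer, 2019) with recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Splitting a chain function across nodes follows Arjevani & Shamir (2015).

## 3. Motivation and Insights

This section is informal. An accelerated method maintains a sequence $z_t=x_0-\eta\sum_{s\le t}\alpha_sg_s$ with $\alpha_s\approx2s$. Its error after $T$ steps is about $R^2/(\eta T^2)$, so the aim is to keep $\eta\approx1/L$.

**Acceleration with masked gradients.** Masking every $g_s$ adds variance about $\eta^2\sum_s\alpha_s^2\|g_s\|^2/k$ to $z_t$. The usual analysis measures this in the Euclidean norm and must reduce $\eta$ to $k/L$. A small $\bar L$ does not help.

**Masking errors are cheap in function value.** The error $w$ of a random mask has independent centered coordinates. Adding it to a point raises the expected loss by at most $\frac{\bar L}2\mathbb E\|w\|^2$. To use this fact, we pull the query point toward an average of recent iterates. The error in $z_t$ can then be regarded as a perturbation of that average.

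**Momentum pays for its own mask.** Let $G_I=\sum_{t\in I}\alpha_tg_t$ be the momentum accumulated over a block of steps $I$. Its masking error is proportional to $\|G_I\|^2$, in which oscillating gradients have already cancelled. If longer blocks use slightly smaller step sizes, the analysis gains a term proportional to $\|G_I\|^2$ for every block. This term pays for the mask. Each masking error also has a limited life, because it is discarded when a longer block is synchronized.

## 4. Algorithm

**Problem setup.** We minimize $f=\frac1n\sum_{i=1}^nf^{(i)}$ over $\mathbb R^d$. In one step, each node $i$ evaluates one mini-batch gradient of $f^{(i)}$ on $b$ samples. The global batch is $B=nb$. A run of $T$ steps has *density* $k$ if its all-reduce messages contain at most $kdT$ coordinates in total, in expectation.

**Notations and definitions.**

- $T=2^J$ with $J\ge1$, and $\alpha_t=2t-1$, so that $\sum_{s\le t}\alpha_s=t^2$.
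- For $0\le j\le J$, a *block of level $j$* is a set of steps $I=(c2^j,(c+1)2^j]\subseteq(0,T]$ with integer index $c\ge0$. It is a *right block* if $c$ is odd. For $c\ge1$, $I^-$ is the preceding block of the same level.
- $\alpha_I=\sum_{t\in I}\alpha_t$ and $\bar x_I=\alpha_I^{-1}\sum_{t\in I}\alpha_tx_t$.
- The mask $\mathcal C_j$ keeps coordinate $a$ with probability $p_{j,a}>0$, independently over $a$, and divides it by $p_{j,a}$. Every use draws a fresh mask, shared by all nodes.

### 4.1. DyMM algorithm

**Algorithm 1** DyMM

**Input:** $x_0$, $T=2^J$, step size $\eta$, densities $p_{j,a}$, and weights $\omega_0,\dots,\omega_{J-1}\ge0$ with sum $1/2$.

1. Set $y_0=z_0=x_0$, $m_0^{(i)}=0$, and $\eta_j=\eta\,(1+2\sum_{l>j}\omega_l)$.
2. For $t=1,\dots,T$:
   1. For each $j<J$, let $I_j$ be the level-$j$ block containing $t$, let $c_j$ be its index, and set $\beta_j=\omega_j\alpha_tc_j^2/(2c_j+1)$.
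   2. **Query point.** Omitting terms with $c_j=0$, set
   $$x_t=\frac{\alpha_tz_{t-1}+\frac12(t-1)^2y_{t-1}+\sum_j\beta_j\bar x_{I_j^-}}{\alpha_t+\frac12(t-1)^2+\sum_j\beta_j}.$$
   3. Node $i$ computes its mini-batch gradient $g_t^{(i)}$ at $x_t$ and sets $m_t^{(i)}=m_{t-1}^{(i)}+\alpha_tg_t^{(i)}$.
   4. **Sync gradient.** Set $y_t=x_t-16\eta\cdot\frac1n\sum_i\mathcal C_0(g_t^{(i)})$.
   5. **Sync momentum.** If $t<T$, let $2^j$ be the largest power of two dividing $t$, and set
   $$z_t=z_{t-2^j}-\eta_j\cdot\frac1n\sum_i\mathcal C_j\big(m_t^{(i)}-m_{t-2^j}^{(i)}\big).$$

**Output:** $\hat x=\frac12y_T+\sum_{j<J}\omega_j\bar x_{(T-2^j,T]}$.

The two messages of a step fit in one all-reduce, and each node stores $O(\log T)$ vectors. Level $j$ is synchronized $T/2^{j+1}$ times. The expected number of coordinates per step is therefore

$$V=\sum_{a=1}^d\Big(p_{0,a}+\sum_{j<J}2^{-j-1}p_{j,a}\Big).\tag{1}$$

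**Default schedule.** Given $k\in(0,1]$, let $H$ be the power of two in $[3/k,6/k)$. For $2^j<H$, set

$$p_{j,a}=(2^j/H)^{3/2},\qquad\omega_j=\frac{(2^{1/4}-1)\,2^{j/4}}{2(H^{1/4}-1)}.$$

For $2^j\ge H$, set $p_{j,a}=1$ and $\omega_j=0$. There is thus one dense exchange every $H$ steps, with sparse exchanges on all shorter dyadic scales.

### 4.2. Convergence analysis

**Assumptions.**

- **(A1)** $f$ is twice continuously differentiable and $\nabla^2f(x)\preceq LI$ for all $x$.
- **(A2)** $[\nabla^2f(x)]_{aa}\le L_a\le\bar L\le L$ for all $x$ and $a$, where $L_a>0$.
- **(A3)** Each sample gradient on node $i$ is fresh, is unbiased for $\nabla f^{(i)}$, and has variance at most $\sigma^2$.

Only the average $f$ is subject to curvature assumptions. No single matrix has to dominate the Hessian at all points, other than $LI$.

**Theorem 4.1.** *Let $f$ be convex and assume (A1)–(A3). Suppose that $\eta\le1/(24L)$ and*

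$$18\,\eta L_a4^j(1-p_{j,a})\le\omega_j^2\,p_{j,a}\qquad\text{for all }j<J\text{ and all }a.\tag{2}$$

*Then, for every $u\in\mathbb R^d$,*

$$\mathbb Ef(\hat x)\le f(u)+\frac{\|u-x_0\|^2}{2\eta T^2}+\frac{5\eta T\sigma^2}{B}.$$

The masks affect this bound only through condition (2). In particular, they do not amplify the sampling noise.

**Corollary 4.2.** *Let $f$ be convex, assume (A1)–(A3), and let $0<\mu\le\bar L$. Let $T$ be a power of two with*

$$T\ge\max\Big\{\sqrt{24L/\mu},\ \frac{270}{k}\sqrt{\bar L/\mu}\Big\}.$$

*With the default schedule and $\eta=1/(\mu T^2)$, DyMM has density $k$, and for every $u$,*

$$\mathbb Ef(\hat x)\le f(u)+\frac\mu2\|u-x_0\|^2+\frac{5\sigma^2}{\mu BT}.\tag{3}$$

Suppose a minimizer $x^*$ satisfies $\|x^*-x_0\|\le R$, and let $\epsilon\le\bar LR^2$. Taking $\mu=\epsilon/R^2$ and also $T\ge10\sigma^2R^2/(B\epsilon^2)$ gives expected error at most $\epsilon$. The number of steps is then of order

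$$T_{\rm cvx}=\sqrt{\frac{LR^2}\epsilon}+\frac1k\sqrt{\frac{\bar LR^2}\epsilon}+\frac{\sigma^2R^2}{B\epsilon^2}.\tag{4}$$

Layers may differ widely in curvature. The next result gives each coordinate its own density.

**Corollary 4.3.** *Let $f$ be convex, assume (A1)–(A3), and let a minimizer lie within distance $R$ of $x_0$. Let $T$ be a power of two with*

$$T\ge\max\big\{2,\ \sqrt{24LR^2/\epsilon},\ 10\sigma^2R^2/(B\epsilon^2)\big\}.$$

*Set $\eta=R^2/(\epsilon T^2)$, $\omega_j=1/(2J)$ and $p_{j,a}=\min\{1,72J^2\eta L_a4^j\}$. Then DyMM has expected error at most $\epsilon$. The expected number of coordinates sent in the whole run is at most*

$$26\log_2T\cdot\sum_a\sqrt{L_aR^2/\epsilon}.$$

For non-convex losses we call DyMM on a sequence of regularized problems.

**Theorem 4.4.** *Assume (A1)–(A3), $f(x_0)-\inf f\le\Delta$, and $\nabla^2f\succeq-\rho I$ with $0<\rho\le\bar L$. Suppose $\rho\Delta/\epsilon^2\ge C\log^3(2L/\rho)$ for a sufficiently large absolute constant $C$. The procedure in Appendix C has density $k$ and returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Its number of steps is $O(T_{\rm ncvx})$, where*

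$$T_{\rm ncvx}=\frac{\Delta}{\epsilon^2}\Big(\sqrt{L\rho}+\frac1k\sqrt{\bar L\rho}\Big)+\frac{\rho\Delta\sigma^2}{B\epsilon^4}.\tag{5}$$

## 5. Optimality

We compare DyMM with *admissible* protocols, defined in Appendix A. Their nodes may keep different models and take local steps. Their masks may follow any schedule that is independent of the instance. They must be zero-respecting, which means that a node uses a coordinate only after seeing a nonzero value in it. DyMM and the procedure of Theorem 4.4 are admissible.

Let $T^*(k)$ be the least number of steps in which an admissible protocol of density $k$ meets the accuracy goal on every instance with the given parameters. The local losses may differ across nodes.

**Theorem 5.1.** *Let $n\ge2$, $b\ge1$, $k\in(0,1]$ and $0<\bar L\le L$. Let $d$ be sufficiently large in terms of the other parameters. The following hold with absolute constants.*

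1. *For convex instances satisfying (A1)–(A3), with a minimizer within distance $R$ and $\epsilon\le\bar LR^2/512$, we have $T^*(k)=\Theta(T_{\rm cvx})$.*
2. *For the instances and the range of $\epsilon$ in Theorem 4.4, we have $T^*(k)=\Theta(T_{\rm ncvx})$.*

Dividing (4) or (5) by its value at $k=1$ gives the threshold.

**Corollary 5.2.** *Under the conditions of Theorem 5.1,*

$$\frac{T^*(k)}{T^*(1)}=\Theta\Big(1+\frac{k^*}{k}\Big),\qquad k^*=\sqrt{\frac{\bar L}{L}}\cdot\frac{B}{B+B_c}.$$

*Here $B_c=\sigma^2R/\sqrt{L\epsilon^3}$ in the convex case, and $B_c=\sigma^2\sqrt{\rho/L}/\epsilon^2$ in the non-convex case.*

Below $B_c$, doubling the batch roughly doubles the required density. This agrees qualitatively with the observations of Xu et al. (2023), although we make no claim that BERT satisfies our assumptions. Above $B_c$, compression by a factor of order $\sqrt{L/\bar L}$ remains available at every batch size.

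## 6. Conclusions

Masking momentum on dyadic time scales preserves the accelerated rate down to the density $k^*$. In the worst case, no zero-respecting protocol with oblivious masks preserves it at a density of smaller order.

The results have limits. The constants are not optimized, and we report no experiments. The lower bound does not cover Top-$k$ or other data-dependent encodings. We do not prove that every method which masks only current gradients is slower. The optimal rate for negative curvature $\rho>\bar L$ remains open.

## A. Problem formulation and notation

### A.1. Admissible protocols

Translate so that $x_0=0$. In each step, every node evaluates $b$ sample gradients at one point of its choice. The nodes then perform finitely many *exchanges*. In an exchange with mask $S\subseteq[d]$, each node may reveal to all others the entries in $S$ of a vector of its choice. The cost of the exchange is $|S|$. After $T$ steps, one node returns the output.

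A node has *seen* coordinate $a$ once one of its own sample gradients, or a message it has received, is nonzero at $a$. A protocol is admissible with density $k$ if:

1. The sequence of masks is drawn independently of the instance and of the samples.
2. The expected total cost is at most $kdT$.
3. Every vector that a node queries, sends or returns is supported on coordinates it has seen.

### A.2. Notation for the proofs

Write $\varsigma^2=\sigma^2/B$ and $g_t=\frac1n\sum_ig_t^{(i)}$. Let $\mathcal F_t$ be generated by the samples and masks of steps $1,\dots,t$. Then $x_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the vector $g_t$ has mean $\nabla f(x_t)$ and variance at most $\varsigma^2$. All iterates have finite second moments, by induction on $t$.

Define the affine function $\ell_t(v)=f(x_t)+\langle g_t,v-x_t\rangle$. For a block $I$, define

$$G_I=\sum_{t\in I}\alpha_tg_t,\qquad\ell_I=\frac1{\alpha_I}\sum_{t\in I}\alpha_t\ell_t,\qquad\bar f_I=\frac1{\alpha_I}\sum_{t\in I}\alpha_tf(x_t).$$

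The gradient of $\ell_I$ is $G_I/\alpha_I$. For $0\le j\le J$, let $S_j=\sum\mathbb E\|G_I\|^2$, where the sum is over blocks of level $j$.

Masks are linear and shared. A synchronized level-$j$ block $I$ therefore delivers $\mathcal C_j(G_I)$, which we write as $G_I+w_I$.

## B. Proof

Throughout this appendix, $f$ is convex. Hence $f(\bar x_I)\le\bar f_I$, and

$$\mathbb E\,\ell_t(v)\le\mathbb Ef(v)\qquad\text{for every square-integrable, }\mathcal F_{t-1}\text{-measurable }v.\tag{6}$$

The first three lemmas use the hypotheses of Theorem 4.1.

**Lemma B.1.** *For fixed $x,v\in\mathbb R^d$ and $\lambda\in\mathbb R$,*

$$\mathbb Ef\big(x+\lambda(\mathcal C_j(v)-v)\big)\le f(x)+\frac{\lambda^2\omega_j^2}{36\,\eta\,4^j}\|v\|^2.$$

*Proof.* The coordinates of $\mathcal C_j(v)-v$ are independent and centered, with variances $v_a^2(1-p_{j,a})/p_{j,a}$. Add them to $x$ one at a time. At each addition, the first-order term has conditional mean zero. By (A2), the expected remainder is at most

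$$\frac{\lambda^2}{2}\,L_a\,v_a^2\,\frac{1-p_{j,a}}{p_{j,a}}.$$

Sum over $a$ and apply (2). ∎

**Lemma B.2.** *For every $t$, $\ \mathbb Ef(y_t)\le\mathbb Ef(x_t)-8\eta\,\mathbb E\|g_t\|^2+16\eta\varsigma^2$.*

*Proof.* Let $\gamma=16\eta$, so that $\gamma L\le2/3$. Apply Lemma B.1 conditionally, at the point $x_t-\gamma g_t$ with $v=g_t$. Since $\omega_0\le1/2$,

$$\mathbb Ef(y_t)\le\mathbb Ef(x_t-\gamma g_t)+\frac\gamma9\mathbb E\|g_t\|^2.$$

By (A1),

$$\mathbb Ef(x_t-\gamma g_t)\le\mathbb Ef(x_t)-\gamma\,\mathbb E\|\nabla f(x_t)\|^2+\frac\gamma3\mathbb E\|g_t\|^2.$$

Finally, use $\mathbb E\|\nabla f(x_t)\|^2\ge\mathbb E\|g_t\|^2-\varsigma^2$ and $1-\frac13-\frac19\ge\frac12$. ∎

The next lemma converts a masking error in $z$ into a perturbation of a past iterate.

**Lemma B.3.** *Let $I=(s,e]$ be a right block of level $j<J$. Then*

$$\mathbb E\big[\omega_js^2\ell_I(\bar x_{I^-})-\eta_j\langle G_I,w_{I^-}\rangle\big]\le\omega_js^2\,\mathbb E\bar f_{I^-}+\eta\omega_j\,\mathbb E\|G_{I^-}\|^2.$$

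*Proof.* If $\omega_j=0$, then (2) forces $p_{j,a}=1$ for all $a$. In that case $w_{I^-}=0$ and both sides vanish.

Otherwise, set

$$\lambda=\frac{\eta_j\alpha_I}{\omega_js^2},\qquad v=\bar x_{I^-}-\lambda w_{I^-}.$$

Because $\ell_I$ is affine with gradient $G_I/\alpha_I$, the expression inside the expectation equals $\omega_js^2\ell_I(v)$. The point $v$ is $\mathcal F_s$-measurable, so (6) gives $\mathbb E\ell_I(v)\le\mathbb Ef(v)$.

Both $\bar x_{I^-}$ and $G_{I^-}$ are determined before the mask defining $w_{I^-}$ is drawn. Lemma B.1 therefore gives

$$\omega_js^2\,\mathbb Ef(v)\le\omega_js^2\,\mathbb E\bar f_{I^-}+\frac{\omega_j\eta_j^2\alpha_I^2}{36\,\eta\,4^js^2}\,\mathbb E\|G_{I^-}\|^2.$$

Write $s=c2^j$ with $c\ge1$. Then $\alpha_I/s=(2c+1)2^j/c\le3\cdot2^j$. Also $\eta_j\le2\eta$. The last coefficient is thus at most $\eta\omega_j$. ∎

The decreasing step sizes supply the terms that pay for this cost.

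**Lemma B.4.** *Summing over all right blocks $I$, with $j$ the level of $I$,*

$$\sum_{I\text{ right}}\eta_j\,\mathbb E\langle G_I,G_{I^-}\rangle=\frac\eta2S_J+\eta\sum_{j<J}\omega_jS_j-\eta S_0.$$

*Proof.* For a right block $I$, the union $I^-\cup I$ is a block of the next level, and

$$2\langle G_I,G_{I^-}\rangle=\|G_{I^-\cup I}\|^2-\|G_I\|^2-\|G_{I^-}\|^2.$$

The left side of the claim is therefore $\frac12\sum_{j<J}\eta_j(S_{j+1}-S_j)$. Set $\eta_{-1}=2\eta$. Then $\eta_{J-1}=\eta$ and $\eta_{j-1}-\eta_j=2\eta\omega_j$ for $0\le j<J$. Summation by parts gives the result. ∎

### B.1. Proof of Theorem 4.1

**Step 1: an exact identity.** For a block $I=(s,e]$ with index $c$, we have $\alpha_I=e^2-s^2$ and $s^2/\alpha_I=c^2/(2c+1)$. At step $t$, write $I_j=(s_j,e_j]$. Then $\beta_j=\omega_j\alpha_ts_j^2/\alpha_{I_j}$. Since $\frac12+\sum_j\omega_j=1$, the denominator in the definition of $x_t$ equals

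$$\frac{t^2}2+\sum_{j<J}\omega_j\frac{\alpha_te_j^2}{\alpha_{I_j}}.$$

Apply the affine function $\ell_t$ to the definition of $x_t$, use $\ell_t(x_t)=f(x_t)$, clear the denominator, and sum over $t$. This gives

$$\begin{aligned}\sum_t\frac{t^2}2f(x_t)+\sum_I\omega_je^2\bar f_I={}&\sum_t\alpha_t\ell_t(z_{t-1})+\sum_t\frac{(t-1)^2}2\ell_t(y_{t-1})\\&+\sum_I\omega_js^2\ell_I(\bar x_{I^-}).\end{aligned}\tag{7}$$

Here $I=(s,e]$ ranges over blocks of levels $j<J$, and terms with coefficient $s^2=0$ are omitted.

**Step 2: expanding $z$.** The level-$j$ block containing $t$ is a right block exactly when bit $j$ of $t-1$ equals one. Each unrolling of the recursion for $z$ clears the lowest nonzero bit of its index. Hence

$$z_{t-1}=x_0-\sum_{I\ni t,\ I\text{ right}}\eta_j\,(G_{I^-}+w_{I^-}).$$

It follows that

$$\sum_t\alpha_t\ell_t(z_{t-1})=\sum_t\alpha_t\ell_t(u)+\langle G_{(0,T]},x_0-u\rangle-\sum_{I\text{ right}}\eta_j\langle G_I,G_{I^-}+w_{I^-}\rangle.$$

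By (6), the first term has expectation at most $T^2f(u)$. By Young's inequality, the second has expectation at most $\frac\eta2S_J+\|u-x_0\|^2/(2\eta)$. Lemma B.4 now yields

$$\begin{aligned}\mathbb E\sum_t\alpha_t\ell_t(z_{t-1})\le{}&T^2f(u)+\frac{\|u-x_0\|^2}{2\eta}+\eta S_0\\&-\eta\sum_{j<J}\omega_jS_j-\sum_{I\text{ right}}\eta_j\,\mathbb E\langle G_I,w_{I^-}\rangle.\end{aligned}\tag{8}$$

**Step 3: absorbing the masks.** Use Lemma B.3 for right blocks. For every other block with $s>0$, inequality (6) gives $\mathbb E\ell_I(\bar x_{I^-})\le\mathbb E\bar f_{I^-}$. Together these give

$$\mathbb E\Big[\sum_I\omega_js^2\ell_I(\bar x_{I^-})-\sum_{I\text{ right}}\eta_j\langle G_I,w_{I^-}\rangle\Big]\le\sum_I\omega_js^2\,\mathbb E\bar f_{I^-}+\eta\sum_{j<J}\omega_jS_j.\tag{9}$$

Take expectations in (7) and insert (8) and (9). The terms $\eta\sum_j\omega_jS_j$ cancel. Since $I^-$ ends where $I$ starts, the terms $e^2\bar f_I-s^2\bar f_{I^-}$ telescope on each level. Applying (6) to $y_{t-1}$, we obtain

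$$\begin{aligned}&\frac12\sum_t\big(t^2\,\mathbb Ef(x_t)-(t-1)^2\,\mathbb Ef(y_{t-1})\big)+T^2\sum_{j<J}\omega_j\,\mathbb E\bar f_{(T-2^j,T]}\\&\qquad\le T^2f(u)+\frac{\|u-x_0\|^2}{2\eta}+\eta S_0.\end{aligned}$$

**Step 4: the shortest scale.** Lemma B.2 gives

$$\frac{t^2}2\mathbb Ef(x_t)\ge\frac{t^2}2\mathbb Ef(y_t)+4\eta t^2\,\mathbb E\|g_t\|^2-8\eta t^2\varsigma^2.$$

Since $\alpha_t\le2t$, the middle terms sum to at least $\eta S_0$. The values $f(y_t)$ telescope. Also $8\sum_{t\le T}t^2\le5T^3$ for $T\ge2$. Therefore

$$T^2\,\mathbb E\Big[\frac12f(y_T)+\sum_{j<J}\omega_j\bar f_{(T-2^j,T]}\Big]\le T^2f(u)+\frac{\|u-x_0\|^2}{2\eta}+5\eta T^3\varsigma^2.$$

By convexity, the bracket is at least $f(\hat x)$. Divide by $T^2$. ∎

### B.2. Proof of Corollary 4.2

The hypotheses give $4\le H\le T$, $\eta\le1/(24L)$ and $\eta\le1/(2025\bar LH^2)$. The default weights sum to $1/2$. For $2^j<H$,

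$$\omega_j^2p_{j,a}\ge\frac{(2^{1/4}-1)^2}{4}\cdot\frac{4^j}{H^2}\ge\frac{4^j}{112H^2}\ge18\,\eta\bar L4^j.$$

For $2^j\ge H$, both sides of (2) vanish. Theorem 4.1 now gives (3). By (1),

$$\frac Vd\le H^{-3/2}+\frac1{2H}\sum_{l\ge1}2^{-l/2}+\frac1H\le\frac3H\le k.\qquad∎$$

### B.3. Proof of Corollary 4.3

Condition (2) holds by the choice of $p_{j,a}$, and $\eta\le1/(24L)$. Theorem 4.1 bounds the error by $\epsilon/2+5R^2\varsigma^2/(\epsilon T)\le\epsilon$.

Put $\theta_a=J\sqrt{72\eta L_a}$. Then $p_{0,a}\le\theta_a$, and

$$\sum_j2^{-j}p_{j,a}\le\sum_{j\in\mathbb Z}\min\{2^{-j},\theta_a^22^j\}\le4\theta_a.$$

By (1), $TV\le3T\sum_a\theta_a\le26J\sum_a\sqrt{L_aR^2/\epsilon}$. ∎

## C. Convergence analysis without convexity

We prove Theorem 4.4. Let $\delta=\epsilon/12$. Each call to DyMM uses the default schedule and the smallest power of two that meets the stated requirements. The quadratic regularizers are known to every node, which adds their gradients to its own. Each call has density $k$, so the whole procedure does too.

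**Phase 1.** Set $q_0=x_0$ and $K=\lceil8\rho\Delta/\delta^2\rceil$. For $0\le r<K$, define

$$\Phi_r=f+\rho\|\cdot-q_r\|^2.$$

This function is $\rho$-strongly convex. It satisfies (A1) and (A2) with constants $L+2\rho$ and $\bar L+2\rho$. Let $q_r^*$ be its minimizer.

Obtain $q_{r+1}$ by applying Corollary 4.2 to $\Phi_r$, started at $q_r$, with $\mu=\rho/2$ and a length $T'\ge80\varsigma^2/\delta^2$. We have $f\le\Phi_r$, and strong convexity gives

$$\Phi_r(q_r^*)\le f(q_r)-\frac\rho2\|q_r^*-q_r\|^2.$$

Applying (3) conditionally, with $u=q_r^*$, we get

$$\mathbb Ef(q_{r+1})\le\mathbb Ef(q_r)-\frac\rho4\mathbb E\|q_r^*-q_r\|^2+\frac{10\varsigma^2}{\rho T'}.$$

Choose $r$ uniformly from $\{0,\dots,K-1\}$ and set $v_0=q_r$, $u_0=q_r^*$. Summing the last inequality gives

$$\rho^2\,\mathbb E\|v_0-u_0\|^2\le\frac{4\rho\Delta}K+\frac{40\varsigma^2}{T'}\le\delta^2.\tag{10}$$

We may take $T'=O\big(\sqrt{L/\rho}+k^{-1}\sqrt{\bar L/\rho}+\varsigma^2/\epsilon^2\big)$. Phase 1 therefore uses $O(T_{\rm ncvx})$ steps.

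**Phase 2.** Let $M=\lceil\log_2(L/\rho)\rceil$ and $\rho_s=2^s\rho$. Put $\kappa_0=2\rho$, and $\kappa_s=\rho_s$ for $s\ge1$. Then $\sum_{l<s}\kappa_l=\rho_s$ for $s\ge1$. For $s=0,\dots,M$, define

$$F_s=f+\sum_{l\le s}\frac{\kappa_l}2\|\cdot-v_l\|^2,\qquad u_s=\arg\min F_s.$$

The function $F_s$ is $\rho_s$-strongly convex. It satisfies (A1) and (A2) with constants $L+2\rho_s$ and $\bar L+2\rho_s$.

Obtain $v_{s+1}$ by applying Corollary 4.2 to $F_s$, started at $v_s$, with $\mu=\rho_s/16$ and length $T_s\ge160(M+1)^2\varsigma^2/\delta^2$. Return $\hat x=v_{M+1}$.

Write $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$, and define

$$e_s=\rho_s|v_s-u_s|_2,\qquad h_s=\rho_s|v_{s+1}-u_s|_2.$$

By (10), $e_0\le\delta$. By (3) and strong convexity, $h_s^2\le e_s^2/16+160\varsigma^2/T_s$. Hence

$$h_s\le\frac{e_s}4+\frac{\delta}{M+1}.$$

For $s\ge1$ we have $\nabla F_{s-1}(u_s)=\rho_s(v_s-u_s)$ and $\nabla F_{s-1}(u_{s-1})=0$. Monotonicity of $\nabla F_{s-1}$ gives $\langle v_s-u_s,u_s-u_{s-1}\rangle\ge0$. Both $\|v_s-u_s\|$ and $\|u_s-u_{s-1}\|$ are therefore at most $\|v_s-u_{s-1}\|$. Thus

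$$e_s\le2h_{s-1},\qquad\rho_s|u_s-u_{s-1}|_2\le2h_{s-1}.$$

The sum $D=\sum_{s=0}^Mh_s$ then satisfies $D\le\delta/4+D/2+\delta$. So $D\le5\delta/2$.

Optimality of $u_M$ gives

$$-\nabla f(u_M)=\sum_{s=0}^M\kappa_s(u_M-v_s)=\sum_{s=0}^M\kappa_s(u_s-v_s)+\sum_{s=1}^M\rho_s(u_s-u_{s-1}).$$

Consequently $|\nabla f(u_M)|_2\le2e_0+4\sum_{s<M}h_s$. The gradient of $f$ is $L$-Lipschitz and $\rho_M\ge L$, so

$$|\nabla f(\hat x)|_2\le2e_0+4D\le12\delta=\epsilon.$$

The total length of Phase 2 is

$$O\Big(\sqrt{L/\rho}+k^{-1}\sqrt{\bar L/\rho}+(M+1)/k+(M+1)^3\varsigma^2/\epsilon^2\Big).$$

This is $O(T_{\rm ncvx})$, because $\rho\le\bar L$ and $(M+1)^3=O(\rho\Delta/\epsilon^2)$. ∎

## D. Proof of the lower bounds

The upper bounds in Theorem 5.1 were proved above. For the lower bounds, it suffices to force each of the three terms in (4) and (5) separately.

### D.1. Two embeddings of a chain

For $N\ge4$, a *chain* is a smooth function of the form

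$$F(v)=\sum_{l=1}^N\psi_l(v_l)+\frac\lambda2\sum_{l=1}^{N-1}(v_{l+1}-v_l)^2,\qquad\psi_l'(0)=0\text{ for }l\ge2.$$

We call $(v_{l+1}-v_l)^2$ *link $l$*. A point is *unfinished* if $v_{N-1}=v_N=0$. All gradients in the following lemma are exact.

**Lemma D.1.** *Consider an admissible protocol with $T$ steps and density $k$.*

*(a) Let the columns of $U\in\mathbb R^{d\times N}$ be the normalized indicators of $N$ disjoint sets of $q$ coordinates. Give every node the loss $f(x)=F(U^\top x)$. If $T\le N-2$, then $U^\top\hat x$ is unfinished.*

*(b) Let $d\ge2N$, let $\pi:[N]\to[d]$ be a uniformly random injection, and let $f(x)=F(x_{\pi(1)},\dots,x_{\pi(N)})$. There is a split of $f$ among the $n\ge2$ nodes with the following property. If $kT\le(N-3)/96$, then $(\hat x_{\pi(l)})_l$ is unfinished with probability at least $1/2$.*

*Proof.* (a) By induction, all coordinates seen after $t$ steps lie in the first $t$ sets.

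(b) Divide the nodes into two groups of nearly equal size. Give the first group all the $\psi_l$ and the odd links. Give the second group the even links. Scale each part by $n$ divided by the size of its group, so that the average is $f$.

Fix $l$ with $2\le l\le N-1$. We claim that, until some exchange carries a nonzero entry at $\pi(l)$:

- no node has seen $\pi(l')$ for any $l'>l$;
- no node in the group holding link $l$ has seen $\pi(l)$.

Consider a first violation. It cannot come from an exchange, because a sender must already have seen what it sends and nonzero entries at $\pi(l)$ are excluded. So it comes from a gradient.

A node holding link $l$ queries a point with $v_{l'}=0$ for all $l'\ge l$, and it does not hold link $l-1$. Its gradient therefore vanishes at all $l'\ge l$. A node of the other group queries a point with $v_{l'}=0$ for all $l'>l$, and it does not hold link $l$. Its gradient vanishes at all $l'>l$. This proves the claim.

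Put $m=N-3$. If the output is not unfinished, the claim shows that $\pi(2),\dots,\pi(N-2)$ are first carried by distinct exchanges, in this order. List the elements of all the masks consecutively, and let $Q$ be the length of the list. Then $(\pi(2),\dots,\pi(N-2))$ is a subsequence of the list.

The list is independent of $\pi$. Conditionally on a list with $Q\le md/24$, this event has probability at most

$$\binom Qm\Big(\frac2d\Big)^m\le\Big(\frac{2eQ}{md}\Big)^m\le\frac14.$$

By Markov's inequality, $\mathbb P(Q>md/24)\le24kT/m\le1/4$. ∎

Suppose that $\nabla^2F\preceq L'I$. We use embedding (a) with $L'=L$ and $q=\lceil L/\bar L\rceil$. The diagonal of $\nabla^2f$ is then at most $L/q\le\bar L$. We use embedding (b) with $L'=\bar L$.

Both embeddings satisfy (A1) and (A2). Both preserve function values, gradient norms, the distance from zero to the minimizers, and the bound $\nabla^2F\succeq-\rho I$ for $\rho\ge0$.

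### D.2. Convex losses

Let $N=\lfloor\sqrt{L'R^2/(32\epsilon)}\rfloor\ge4$ and $\theta=R/\sqrt N$. Take

$$F(v)=\frac{L'}8\Big[(v_1-\theta)^2+\sum_{l<N}(v_{l+1}-v_l)^2\Big].$$

This chain is convex and satisfies $\nabla^2F\preceq L'I$. Its minimum value is zero, attained at $\theta\mathbf 1$, which has norm $R$. At an unfinished point, Cauchy–Schwarz gives

$$F\ge\frac{L'\theta^2}{8N}=\frac{L'R^2}{8N^2}\ge4\epsilon.$$

Part (a) of Lemma D.1 forces $T=\Omega(\sqrt{LR^2/\epsilon})$. Part (b), averaged over $\pi$, forces $T=\Omega(k^{-1}\sqrt{\bar LR^2/\epsilon})$.

For the third term, let $\sigma>0$ and $\lambda=8\epsilon/R^2\le\bar L$. Give all nodes the same one of the two losses $f_\pm(x)=\frac\lambda2(x_1\mp R)^2$. Add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of each sample gradient.

Each sample contributes $2\lambda^2R^2/\sigma^2$ to the Kullback–Leibler divergence between the two cases. If $BT\le\sigma^2R^2/(1024\epsilon^2)$, the total divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

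In one of the two cases, $\hat x_1$ then fails to have the correct sign with probability at least $3/8$. The expected error in that case is at least $\frac38\cdot\frac{\lambda R^2}2>\epsilon$. This proves part 1 of Theorem 5.1.

### D.3. Non-convex losses

We use two published results.

**A non-convex chain (Carmon et al., 2021).** Let $\Upsilon(x)=120\int_1^x\frac{t^2(t-1)}{1+t^2}\,dt$. For $0<\nu\le1$, define

$$\bar F(v)=\frac{\sqrt\nu}2(v_1-1)^2+\frac12\sum_{l<N}(v_{l+1}-v_l)^2+\nu\sum_{l<N}\Upsilon(v_l).$$

Then $\|\nabla\bar F(v)\|>\nu^{3/4}/4$ whenever $v_{N-1}=v_N=0$.

**A sampling bound (Arjevani et al., 2023).** There is an absolute constant $c>0$ such that the following holds for $\epsilon\le c\sqrt{\rho\Delta}$ in sufficiently high dimension. There are an infinitely differentiable function with $\rho$-Lipschitz gradient and initial gap at most $\Delta$, and an unbiased oracle of variance at most $\sigma^2$. On this instance, every zero-respecting algorithm needs $\Omega(\rho\Delta\sigma^2/\epsilon^4)$ sample gradients to reach $\mathbb E\|\nabla f\|\le\epsilon$.

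Since $\rho\le\bar L$, the second instance belongs to our class. Give it to every node. An admissible protocol can be simulated by a sequential zero-respecting algorithm with $BT$ samples. This forces the last term of (5).

For the first two terms, direct inspection gives $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$, and $|\Upsilon''|\le c_0$ for an absolute constant $c_0$. Set

$$\lambda=\frac{L'}{5+c_0},\qquad\nu=\frac\rho{L'},\qquad\theta=\frac{16\epsilon}{\lambda\nu^{3/4}},\qquad F(v)=\lambda\theta^2\bar F(v/\theta).$$

Then $F$ is a chain with $-\rho I\preceq\nabla^2F\preceq L'I$. At every unfinished point, $\|\nabla F\|>4\epsilon$. Moreover,

$$F(0)-\inf F\le256(5+c_0)\,\epsilon^2\Big(\frac1{2\rho}+\frac{10N}{\sqrt{L'\rho}}\Big).$$

Because $\rho\Delta/\epsilon^2$ exceeds a large absolute constant, we can choose $N\ge4$ with $N=\Theta(\sqrt{L'\rho}\,\Delta/\epsilon^2)$ so that this gap is at most $\Delta$.

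Part (a) of Lemma D.1 forces $T=\Omega(\sqrt{L\rho}\,\Delta/\epsilon^2)$. Part (b) forces $T=\Omega(k^{-1}\sqrt{\bar L\rho}\,\Delta/\epsilon^2)$. This proves part 2 of Theorem 5.1. ∎
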